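# Aggregation of Arbitrary Estimators at the Fast Rate without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities with a remainder of order $(\log M)/n$ are known for $M$ fixed functions and for special families of estimators, such as affine ones. We show that this rate is attained for $M$ completely arbitrary estimators computed from the very sample used for aggregation, provided that each is judged by an upper quantile of its loss. The estimators are used as black boxes, and the leading constant can be taken arbitrarily close to 1. A lower bound shows that the dependence of the quantile level on $M$ is of the right order.

## 1 Introduction

This paper is about aggregating estimators that have already seen all the data. Consider the regression model

$$Y_i=f(X_i)+W_i,\qquad i=1,\dots,n,\tag{1}$$

and let $\hat f_1,\dots,\hat f_M$, $M\ge2$, be estimators of $f$. Bunea, Tsybakov and Wegkamp [6] mimic, with probability close to 1, the best member of such a collection and its best sparse combination. Like most work on aggregation, they treat the $\hat f_j$ as fixed functions. This amounts to splitting the sample, so that the benchmark is the best estimator trained on part of the data. For a general estimator, that benchmark may be far worse than the performance on the full sample.

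Here each $\hat f_j$ is an arbitrary measurable, possibly randomized, function of the full sample. We measure its performance by the quantile

$$q(\hat f;v)=\min\big\{t\ge0:\ \mathbb P_f(\|\hat f-f\|^2>t)\le e^{-v}\big\}.\tag{2}$$

This is the best bound on the loss of $\hat f$ that holds with probability $1-e^{-v}$ at the true $f$. For a fixed function, it is the loss itself.

To cover several models at once, let $Z=(Z_1,\dots,Z_n)$ be an i.i.d. sample from $P_f$. The unknown $f$ and all estimators take values in a closed convex subset $\mathcal F_0$ of a separable Hilbert space. The family $\{P_g:g\in\mathcal F_0\}$ is known, and the following assumptions hold with known constants $b>0$ and $\kappa\ge1$.

**Assumption (A1).** *For all $f,g\in\mathcal F_0$, we have $P_g\ll P_f$ and*
$$\int (dP_g/dP_f)^2\,dP_f\le\exp(\kappa\|g-f\|^2/b).$$

**Assumption (A2).** *There is a contrast $\gamma$ such that, for all $f,g,g'\in\mathcal F_0$, the variable*
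$$\xi=\|g-f\|^2-\|g'-f\|^2-\gamma(g,Z_1)+\gamma(g',Z_1)$$
*satisfies $\mathbb E_f e^{\xi/b}\le\exp\{\|g-g'\|^2/(4b)\}$.*

**Assumption (A3).** *There is a pilot estimator $\hat c$, not necessarily consistent, with $\mathbb P_f(\|\hat c-f\|^2>bu)\le e^{-u}$ for all $f\in\mathcal F_0$ and $u\ge1$.*

These assumptions concern the model only. Lemma 1 verifies them in three cases.

- **(G)** Model (1) with i.i.d. $N(0,\sigma^2)$ errors, known $\sigma$, an arbitrary design on which we condition, and the empirical norm $\|g\|^2=n^{-1}\sum_i g^2(X_i)$. Here $\mathcal F_0=\mathbb R^n$, $b=8\sigma^2$, $\kappa=8$ and $\hat c=Y=(Y_1,\dots,Y_n)$.
- **(R)** Model (1) with random design of known law $\mu$, the norm of $L_2(\mu)$, and $\mathcal F_0=\{g:\|g\|_\infty\le L\}$. The errors are i.i.d., centered and independent of the design, and $\mathbb Ee^{|W_1|}<\infty$. Their density is known, and it is Gaussian or has a Lipschitz logarithm.
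- **(D)** Estimation in $L_2(\mu)$ of a density with values in $[1/L,L]$, where $\mu$ is a known probability measure.

For fixed functions, the aggregation problems were posed in [14], and their optimal rates were found in [18]. Without splitting, the rate $(\log M)/n$ has been obtained for projection and affine estimators [12, 10, 3]; see [16] for their convex and linear aggregation. Lipschitz estimators are treated in [4], with remainders that are larger in general. Arbitrary estimators are allowed in [2], but the bounds there involve their distance to prescribed linear spaces and the dimensions of these spaces. The method of [15] estimates the risk of an arbitrary estimator without bias, but at an inflated noise level. Limits on comparing black-box algorithms at the full sample size are proved in [13].

Our procedures are built from one operation. Put $K=\lfloor\log_2n\rfloor$ and $m_k=2^k$ for $0\le k\le K$. Let $V_k$ consist of the last $m_k$ observations and $U_k$ of the others. Write $\hat\gamma_k(g)$ for the mean of $\gamma(g,Z_i)$ over $V_k$.

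> To **refit $\hat f_j$ at level $k$ around $c\in\mathcal F_0$**, replace $V_k$ by $m_k$ fresh draws from $P_c$ and apply $\hat f_j$ to the resulting sample of size $n$.

If $c$ is close enough to $f$, an estimator that is accurate with high probability remains accurate after refitting. The difficulty is that $c$ must be computed from the data, including $V_k$. A poor estimator can then overfit $V_k$ through $c$. We give two ways to prevent this, and obtain the following properties.

**P1. Optimal rate without splitting.** With probability $1-e^{-x}$, the loss of the aggregate is at most $C\min_jq(\hat f_j;Cu)+Cu/n$ in model (G), where $u\asymp x+\log M$. In all three models, the leading constant can be made $1+\varepsilon$, at the price of a quantile level $Cu/\varepsilon$ and a term $\log\log n$ in $u$.

**P2. Adaptation to sparsity.** One aggregate competes with all bounded linear combinations of the $\hat f_j$. The remainder is of order $s\log(Mn)/n$ for a combination of $s$ of them.

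Several ingredients are borrowed. Iterated refitting resembles the stochastic EM algorithm [7], and completing a sample by simulation is studied in [1]. Reusing a hold-out set by limiting the information that leaks from it is the theme of [11]. We select by pairwise tests as in [5], and we correct for the variance of a mixture as in $Q$-aggregation [9]. The lower bound uses the threshold behavior of channel codes, cf. [17].

## 2 Main oracle inequalities

Throughout, $x>0$ is a confidence parameter and $A=10^5$. No attempt is made to optimize constants. Probabilities include the randomization of the procedures.

**Selection by cross-refitting.** Consider model (G). Put
$$u=x+\log(3M),\qquad d_k^2=A\sigma^2u/m_k,\qquad g_j=\hat f_j(Z).$$
Two indices $i\neq j$, at distance $D=\|g_i-g_j\|$, play the following match, with ties broken arbitrarily.

1. If $D\le d_K$, neither wins. If $D>2d_0$, the index whose estimate is closer to $Y$ wins.
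2. Otherwise take the smallest $k$ with $d_k<D$, so that $d_k<D\le2d_k$. At level $k$, refit $\hat f_i$ around $g_j$ and refit $\hat f_j$ around $g_i$. Call the results $g_i^*$ and $g_j^*$.
3. Call $i$ stable if $\|g_i^*-g_i\|\le d_k/4$, and likewise for $j$. If exactly one index is stable, it wins. Otherwise the smaller of $\hat\gamma_k(g_i^*)$ and $\hat\gamma_k(g_j^*)$ determines the winner.

Let $\hat\jmath$ minimize $\mathrm{crit}(j)=\max\{\|g_i-g_j\|:i\text{ beats }j\}$, where $\max\emptyset=0$. The procedure makes at most $M^2$ calls to the estimators.

**Theorem 1.** *In model (G), for any $n\ge1$, any estimators $\hat f_1,\dots,\hat f_M$ and any $f$, with probability at least $1-e^{-x}$,*
$$\|g_{\hat\jmath}-f\|^2\le5A\Big\{\min_{1\le j\le M}q(\hat f_j;10Au)+\frac{\sigma^2u}{n}\Big\}.\tag{3}$$

**Aggregation by iterated refitting.** To reduce the leading constant, we refit each estimator around its own output until it forgets the held-out observations. Let $0<\varepsilon\le1/2$, and now put
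$$u=x+\log\{3M(K+1)^2\},\qquad \rho_k^2=\frac{4bu}{\varepsilon m_k},\qquad T=\lceil e^{A\kappa u/\varepsilon}\rceil.\tag{4}$$

For each $j$, set $a_{j,-1}=\hat c$ and do the following for $k=0,\dots,K$.

1. Start from $c_0=a_{j,k-1}$. For $t=1,\dots,T$, let $c_t$ be a refit of $\hat f_j$ at level $k$ around $c_{t-1}$.
2. If $\max_t\|c_t-c_0\|\le2\rho_k$, record the candidate $a_{j,k}=c_T$. Otherwise stop working on $j$, and keep its earlier candidates.

Index the recorded candidates by $\alpha=(j,k)$ with $k\ge0$, and put $\Delta_\alpha=bu/m_k$. For candidates $\alpha=(j,k)$ and $\beta=(j',k')$, let $l(\alpha,\beta)$ be the largest $l\le\min(k,k')$ such that $l=0$ or $\|a_\alpha-a_\beta\|\le\rho_l$. Define
$$\widehat D_{\beta\alpha}=\hat\gamma_{l(\alpha,\beta)}(a_\beta)-\hat\gamma_{l(\alpha,\beta)}(a_\alpha).$$
Thus distant candidates are compared on few observations.

For a probability vector $w$ on the candidates, put $a_w=\sum_\beta w_\beta a_\beta$ and
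$$\Phi_\alpha(w)=\sum_\beta w_\beta\Big\{\widehat D_{\beta\alpha}+\tfrac12\|a_\beta-a_\alpha\|^2-\|a_\beta-a_w\|^2+\Delta_\beta-\Delta_\alpha\Big\}.$$
Let $\hat w$ minimize the convex function $\max_\alpha\Phi_\alpha$. The aggregate $\widetilde f$ is the projection of $a_{\hat w}$ onto the ball with center $\hat c$ and radius $\sqrt{bu}$. If there are no candidates, put $\widetilde f=\hat c$.

**Theorem 2.** *Assume (A1)–(A3), and let $u$ be given by (4). For any $n\ge1$, any estimators $\hat f_1,\dots,\hat f_M$ and any $f\in\mathcal F_0$, with probability at least $1-e^{-x}$,*
$$\|\widetilde f-f\|^2\le(1+\varepsilon)\min_{1\le j\le M}q\Big(\hat f_j;\frac{3A\kappa u}{\varepsilon}\Big)+\frac{4bu}{n}.\tag{5}$$

Both theorems are proved in Section 5.

*Remark 1.* The quantiles in (3) and (5) are those of the original estimators, at the original sample size and noise level. Neither procedure needs to know them. For fixed $x$, $\varepsilon$ and $\kappa$, the second procedure makes a number of calls that is polynomial in $M\log n$, but the exponent is too large for practical use.

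*Remark 2.* In model (G), suppose that each $\hat f_j$ is a 1-Lipschitz function of $Y$. This holds for least squares with any convex penalty, including that of [6]. Gaussian concentration gives
$$q(\hat f_j;v)^{1/2}\le\mathbb E\|\hat f_j-f\|+\sigma\sqrt{2v/n}.$$
The right side of (5) is then at most $(1+\varepsilon)^2\min_j\mathbb E\|\hat f_j-f\|^2+C\sigma^2u/(\varepsilon^2n)$, for an absolute constant $C$.

## 3 Optimality of the aggregation rate

For fixed functions, the optimal remainder is of order $(\log M)/n$ [18]. Theorem 1 attains this order, and Theorem 2 attains it as soon as $M\ge\log n$. Together they give **P1**.

The dependence between the estimators and the sample is paid for in the quantile level, which is raised from $x$ to a multiple of $x+\log M$. The next result shows that the term $\log M$ is needed.

**Theorem 3.** *Consider model (G), with $v\ge1$, $\log M\ge30v$ and $n\ge(\log M)^4$. There exist estimators $\hat f_1,\dots,\hat f_M$ and a finite set $\Theta\subset\mathbb R^n$ such that $\min_jq(\hat f_j;v)=0$ for every $f\in\Theta$, while every estimator $\bar f$ satisfies*
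$$\max_{f\in\Theta}\mathbb P_f\Big(\|\bar f-f\|^2\ge\frac{\sigma^2(\log M)^2}{200\,v\,n}\Big)>\frac12.$$

Hence, whatever the leading constant, a remainder $O((\log M)/n)$ requires a quantile level of order at least $\log M$.

*Remark 3.* The quantile cannot be replaced by the risk either. Take $v=2\log\log M$ with $M$ large. In the construction used for Theorem 3, the best $\hat f_j$ then has risk at most $\sigma^2/n$. Yet every estimator has risk at least $\sigma^2(\log M)^2/(400vn)$ somewhere on $\Theta$.

Theorem 2 also yields an adaptation principle that needs no entropy or convexity condition on the classes involved. For $\mathcal G\subset\mathcal F_0$, let
$$\mathcal R_v(\mathcal G)=\inf_{\hat f}\sup_{f\in\mathcal G}q(\hat f;v).$$

**Corollary 1.** *Assume (A1)–(A3), and let $\mathcal G_1,\dots,\mathcal G_M$ be arbitrary nonempty subsets of $\mathcal F_0$. With $u$ as in (4), there is one estimator $\widetilde f$ such that, for every $j$,*
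$$\sup_{f\in\mathcal G_j}q(\widetilde f;x)\le(1+\varepsilon)\,\mathcal R_{3A\kappa u/\varepsilon}(\mathcal G_j)+\frac{5bu}{n}.$$

To see this, apply Theorem 2 to estimators that attain the $M$ infima within $bu/(2n)$.

## 4 Adapting to sparsity

For $\lambda\in\mathbb R^M$, put $\hat{\mathsf f}_\lambda=\sum_j\lambda_j\hat f_j$. Let $M(\lambda)$ be the number of nonzero coordinates of $\lambda$, and put $u_\lambda=x+M(\lambda)\log(Mn)$.

**Corollary 2.** *Assume (A1)–(A3), and suppose that $\|\hat f_j\|\le L$ for all $j$ and all samples. For every $x>0$ and $0<\varepsilon\le1/2$, there is an aggregate $\widetilde f$ such that, for every $f\in\mathcal F_0$, with probability at least $1-e^{-x}$,*
$$\|\widetilde f-f\|^2\le\inf_{\lambda\in[-n,n]^M\setminus\{0\}}\Big\{(1+\varepsilon)\,q\Big(\hat{\mathsf f}_\lambda;\frac{Cu_\lambda}{\varepsilon^2}\Big)+\frac{Cu_\lambda}{\varepsilon n}\Big\},\tag{6}$$
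*where $C$ depends only on $b$, $\kappa$ and $L$.*

This is **P2**. For fixed functions, (6) has the form of Corollary 1 in [6]. Here, however, the dictionary may be any function of the responses, and its Gram matrix is unrestricted. Since $M(\lambda)\le M$, the same aggregate attains the linear aggregation rate $M/n$ over $[-n,n]^M$, within a factor $\log(Mn)$. This is also the rate of convex aggregation when $M\le\sqrt n$.

*Remark 4.* We do not obtain the convex aggregation rate for $M>\sqrt n$. The usual sparse approximation of a convex combination depends on the dictionary, which is now random. We also rely throughout on being able to simulate from the model, and so on knowing the law of the noise.

## 5 Proofs of the theorems

**Proof of Theorem 1.** Put $v=10Au$. Let $i$ minimize $q(\hat f_i;v)$, and let $r^2$ be the minimum. Both are nonrandom. Define
$$D_0=\max(2\sqrt A\,r,\ d_K),\qquad E_0=\{\|g_i-f\|\le r,\ \|Y-f\|^2\le8\sigma^2u\}.$$
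Then $\mathbb P(E_0^c)\le2e^{-u}$. Fix $j\ne i$ and write $D=\|g_i-g_j\|$. We show that
$$\mathbb P(E_0,\ D>D_0,\ i\text{ does not beat }j)\le3e^{-u}.\tag{7}$$

If $E_0$ holds and $D>\max(D_0,2d_0)$, then $\|g_i-Y\|\le r+\sqrt{8\sigma^2u}<D/2$, so $i$ wins. For the remaining case, let $\Omega_k$ be the event that $E_0$ holds, $D>D_0$, and the match is played at level $k$. These events are disjoint and are determined before the refits are drawn. On $\Omega_k$,
$$r^2\le d_k^2/A,\qquad\|g_j-f\|\le3d_k.$$
Hence the exponential factor in Lemma 2 is at most $e^{9Au/2}$ for $g_i^*$, and at most $e^{u/2}$ for $g_j^*$.

Let $\bar V_k$ be the mean of the observations in $V_k$, and put $N_k(g)=\langle\bar V_k-f,g-f\rangle$. With the contrast of Lemma 1,
$$\hat\gamma_k(g)-\hat\gamma_k(f)=\|g-f\|^2-2N_k(g).\tag{8}$$
For fixed $g$, the variable $N_k(g)$ is centered Gaussian with variance $\sigma^2\|g-f\|^2/m_k$. We bound three events, each intersected with $\Omega_k$ and summed over $k$.

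*(a) The event $\|g_i^*-f\|>r$.* Put $\delta_k=\mathbb P(\|\hat f_i-f\|>r\mid U_k)$. Read backwards in $k$, this is a nonnegative martingale with mean at most $e^{-v}$. Doob's inequality gives
$$\mathbb E\max_k\delta_k^{1/2}\le\int_0^1\min(1,e^{-v}t^{-2})\,dt\le2e^{-v/2}.$$
By Lemma 2, the total probability is at most $2e^{9Au/2-v/2}\le e^{-u}$.

*(b) The event $\|g_i^*-f\|\le r$, $N_k(g_i^*)<-d_k^2/40$.* It is empty if $r=0$. Otherwise put $y_k=d_k^2/r^2$. For a refit around $f$, which is independent of $V_k$, the event has probability at most $\exp(-Auy_k/3200)$. The $y_k$ form a geometric sequence with ratio $1/2$, so Lemma 2 bounds the total probability by
$$\sum_{k:\,y_k\ge A}\exp\{Au(9/2-y_k/6400)\}\le e^{-u}.$$

*(c) The event that $j$ is stable and $N_k(g_j^*)>d_k^2/10$.* On $\Omega_k$, stability implies $0.7d_k\le\|g_j^*-f\|\le2.3d_k$. Put
$$\pi_k=\mathbb P(0.7d_k\le\|\hat f_j-f\|\le2.3d_k).$$
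No number belongs to more than four of these intervals, so $\sum_k\pi_k\le4$. A refit $g$ of $\hat f_j$ around $f$ lies in this annulus and has $N_k(g)>d_k^2/10$ with probability at most $\pi_ke^{-Au/1100}$. Lemma 2 and two applications of the Cauchy–Schwarz inequality bound the total probability by
$$e^{u/2-Au/2200}\sum_k\sqrt{\mathbb P(\Omega_k)\pi_k}\le2e^{u/2-Au/2200}\le e^{-u}.$$

Outside these three events, $i$ is stable, because $2r\le d_k/4$. If $j$ is unstable, $i$ wins. If $j$ is stable, (8) gives
$$\hat\gamma_k(g_j^*)-\hat\gamma_k(f)\ge0.29\,d_k^2>r^2+d_k^2/20\ge\hat\gamma_k(g_i^*)-\hat\gamma_k(f),$$
and $i$ wins again. This proves (7).

Thus, with probability at least $1-3Me^{-u}=1-e^{-x}$, the event $E_0$ holds and $i$ beats every index at distance greater than $D_0$. Then $\mathrm{crit}(i)\le D_0$, whereas $\mathrm{crit}(j)>D_0$ for each such index $j$. Therefore $\|g_{\hat\jmath}-f\|\le r+D_0$. Since $m_K>n/2$, this implies (3). ∎

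**Proof of Theorem 2.** Put $v=3A\kappa u/\varepsilon$. Let $i$ minimize $q(\hat f_i;v)$, and let $r^2$ be the minimum. The event $E_1=\{\|\hat c-f\|^2\le bu\}$ has probability at least $1-e^{-u}$. On $E_1$ we have $\|\widetilde f-f\|^2\le4bu\le\rho_0^2$, so we may assume $r\le\rho_0$. Let $k^*$ be the largest $k\le K$ with $\rho_k\ge r$, and put $\alpha=(i,k^*)$. This index is nonrandom.

*Step 1: the best estimator survives refitting.* Define $\delta_k$ as in (a) above. Consider a refit of $\hat f_i$ at a level $k\le k^*$, around a point within $\rho_k$ of $f$. By Lemma 2, it falls farther than $r$ from $f$ with conditional probability at most $e^{2\kappa u/\varepsilon}\delta_k^{1/2}$.

On $E_1$, every center used at a level $k\le k^*$, up to the first such failure, is within $\rho_k$ of $f$. Since $\mathbb E\delta_k^{1/2}\le e^{-v/2}$, the probability that $E_1$ holds and a failure occurs is at most
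$$(K+1)\,T\,e^{2\kappa u/\varepsilon-v/2}\le(K+1)e^{-u}.$$
Let $E_2$ be the event that $E_1$ holds and no failure occurs. On $E_2$, the estimator $\hat f_i$ passes all levels up to $k^*$, and $\|a_\alpha-f\|\le r$.

*Step 2: nearby candidates do not overfit.* Fix $\beta=(j,k)$ and $l\le\min(k,k^*)$. Let $S_0,\dots,S_T$ be the joint trajectory at level $l$ of the estimators $i$ and $j$. It has one coordinate if $i=j$ and two otherwise. Let $B$ be the set of states whose coordinates are all within $11\rho_l$ of $f$. If either estimator was stopped before level $l$, let $S_0$ be an extra state outside $B$.

Let $F_{\beta,l}$ be the event that $S_0,\dots,S_T\in B$, both $a_\alpha$ and $a_\beta$ are recorded, and
$$\|a_\beta-f\|^2-\|a_\alpha-f\|^2>\hat\gamma_l(a_\beta)-\hat\gamma_l(a_\alpha)+\tfrac14\|a_\beta-a_\alpha\|^2+\frac{bu}{m_l}.\tag{9}$$
We claim that $\mathbb P(F_{\beta,l})\le2e^{-u}$.

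Condition on $U_l$. The starting state $S_0$ may depend on $V_l$, but the transition kernel $Q$ of the trajectory does not. Take two states $s,s'\in B$. By (A1) and Jensen's inequality, the Kullback–Leibler divergence between the laws of the observations simulated from $s$ and from $s'$ is at most
$$2m_l\kappa(22\rho_l)^2/b=3872\,\kappa u/\varepsilon.$$
We use the inequality $\int\min(dP,dP')\ge\frac12e^{-KL(P,P')}$ from [19, Lemma 2.6]. Applying an estimator cannot decrease this overlap. Hence $Q(s,\cdot)$ and $Q(s',\cdot)$ have overlap at least
$$\omega=\tfrac12e^{-3872\kappa u/\varepsilon}.$$
By the choice of $T$, we have $(1-\omega^2)^{T/2}\le e^{-u}$.

Let $\phi(s,V_l)$ be the probability, given $V_l$, that the procedure continued from $S_T=s$ produces candidates $a_\alpha,a_\beta$ satisfying (9). The levels after $l$ use only $s$, parts of $U_l$, and fresh randomness. For fixed $s$, these candidates are therefore independent of $V_l$. Assumption (A2) and Markov's inequality give $\mathbb E\phi(s,V_l)\le e^{-u}$. Lemma 3 now yields
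$$\mathbb P(F_{\beta,l}\mid U_l)\le\mathbb E\big[I_{\{S_0,\dots,S_T\in B\}}\,\phi(S_T,V_l)\bigm|U_l\big]\le2e^{-u},$$
as claimed.

Let $E_3$ be the event that $E_2$ holds and no $F_{\beta,l}$ occurs. Then
$$\mathbb P(E_3^c)\le\{K+2+2M(K+1)^2\}e^{-u}\le e^{-x}.$$

*Step 3: every comparison with $\alpha$ is valid.* Work on $E_3$. Take any candidate $\beta=(j,k)$, and let $l=l(\alpha,\beta)$. We first check that the joint trajectory at level $l$ lies in $B$.

The trajectory of $i$ is within $\rho_l$ of $f$ by Step 1. If $l=0$, the trajectory of $j$ is within $2\rho_0$ of $\hat c$, hence within $3\rho_0$ of $f$. If $l>0$, then
$$\|a_\beta-f\|\le2\rho_l,\qquad\|a_{j,l}-a_\beta\|\le2\sum_{h>l}\rho_h\le5\rho_l.$$
In that case the trajectory of $j$ is within $4\rho_l$ of its endpoint $a_{j,l}$, hence within $11\rho_l$ of $f$.

Since $F_{\beta,l}$ does not occur, (9) is false. If $l=\min(k,k^*)$, then $bu/m_l\le\Delta_\alpha+\Delta_\beta$. Otherwise $\|a_\beta-a_\alpha\|^2>\rho_{l+1}^2\ge4bu/m_l$. In both cases,
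$$\|a_\beta-f\|^2\le\|a_\alpha-f\|^2+\widehat D_{\beta\alpha}+\tfrac12\|a_\beta-a_\alpha\|^2+\Delta_\alpha+\Delta_\beta.\tag{10}$$

*Step 4: mixing.* Put
$$\mathcal V(w)=\sum_\beta w_\beta\|a_\beta-a_w\|^2=\tfrac12\sum_{\beta,\beta'}w_\beta w_{\beta'}\|a_\beta-a_{\beta'}\|^2.$$
This function is concave, so every $\Phi_\beta$ is convex. Since $\widehat D$ is antisymmetric, $\sum_\beta w_\beta\Phi_\beta(w)=0$ for every $w$. The minimax theorem gives
$$\max_\beta\Phi_\beta(\hat w)=\max_{w'}\min_w\sum_\beta w'_\beta\Phi_\beta(w)\le0.$$
Averaging (10) with weights $\hat w$, we find
$$\|a_{\hat w}-f\|^2=\sum_\beta\hat w_\beta\|a_\beta-f\|^2-\mathcal V(\hat w)\le r^2+\Phi_\alpha(\hat w)+2\Delta_\alpha\le r^2+2\Delta_\alpha.$$

If $k^*=K$, then $2\Delta_\alpha\le4bu/n$. Otherwise $2\Delta_\alpha=\varepsilon\rho_{k^*+1}^2<\varepsilon r^2$. Finally, the projection defining $\widetilde f$ is onto a ball that contains $f$, so it does not increase the loss. ∎

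**Proof of Theorem 3.** By scaling, take $\sigma=1$. In this proof $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, so that $|g|^2=n\|g\|^2$. Put
$$t=\sqrt{2v},\qquad R=\frac{\log M}{5t},\qquad N=\big\lfloor\exp\{(R-t-1)^2/2-v\}\big\rfloor.$$
Then $R\ge3t$, $N\ge1$, and $R^2/2-2Rt\le\log N\le R^2/2$.

There exist unit vectors $e_1,\dots,e_{NM}$ with $|\langle e_a,e_{a'}\rangle|\le1/R$ for $a\ne a'$. Indeed, by Hoeffding's inequality, independent normalized sign vectors violate this condition with probability less than $(NM)^2e^{-n/(2R^2)}$. This is at most 1 when $n\ge(\log M)^4$.

Let $\Theta=\{Re_a\}$, and divide it into $M$ blocks of size $N$. Let $\hat f_j$ return the element of block $j$ that maximizes $\langle Y,e_a\rangle$. Suppose that $f=Re_a$ belongs to block $j$. An error requires $\langle W,e_a\rangle\le-t$, or $\langle W,e_{a'}\rangle\ge R-t-1$ for another $a'$ in the block. Hence
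$$\mathbb P_f(\hat f_j\ne f)\le\tfrac12e^{-t^2/2}+\tfrac N2e^{-(R-t-1)^2/2}\le e^{-v},$$
so $q(\hat f_j;v)=0$.

Distinct elements of $\Theta$ are at distance at least $R$. For any $\bar f$, the events $G_a=\{|\bar f-Re_a|<R/2\}$ are therefore disjoint. Under $\mathbb P_{Re_a}$, the log-likelihood ratio with respect to $\mathbb P_0$ has law $N(R^2/2,R^2)$. Splitting according to whether it exceeds $R^2/2+2Rt$ gives
$$\mathbb P_{Re_a}(G_a)\le e^{-2t^2}+e^{R^2/2+2Rt}\,\mathbb P_0(G_a).$$
Since $\log(NM)\ge R^2/2+3Rt$, the average of these probabilities is at most $e^{-2t^2}+e^{-Rt}<1/2$. The theorem follows from $R^2/4=(\log M)^2/(200v)$.

For Remark 3, note that the risk of the best $\hat f_j$ is at most $4R^2e^{-v}/n$. ∎

**Proof of Corollary 2.** For $1\le s\le M$, let $\Lambda_s$ be the set of vectors in $[-n,n]^M\cap(Mn)^{-1}\mathbb Z^M$ with at most $s$ nonzero coordinates. Then $|\Lambda_s|\le(Mn)^{4s}$. If $M(\lambda)=s$, rounding toward zero gives $\lambda'\in\Lambda_s$ with $\|\hat{\mathsf f}_{\lambda'}-\hat{\mathsf f}_\lambda\|\le L/n$ for every sample.

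Let $x'=3A\kappa u/\varepsilon$, with $u$ as in (4). Apply Theorem 2 with confidence parameter $x'$ to the projections onto $\mathcal F_0$ of the estimators $\hat{\mathsf f}_{\lambda'}$, $\lambda'\in\Lambda_s$. The value of $u$ in this application is at most $Cu_\lambda/\varepsilon$. Hence the resulting aggregate $\widetilde f_s$ satisfies, whenever $M(\lambda)=s$,
$$q(\widetilde f_s;x')\le(1+\varepsilon)\Big\{q(\hat{\mathsf f}_\lambda;Cu_\lambda/\varepsilon^2)^{1/2}+\frac Ln\Big\}^2+\frac{Cu_\lambda}{\varepsilon n}.$$

Now apply Theorem 2 with confidence parameter $x$ to the randomized estimators $\widetilde f_1,\dots,\widetilde f_M$. Using $(y+z)^2\le(1+\varepsilon)y^2+(1+1/\varepsilon)z^2$, we obtain (6) with leading constant $(1+\varepsilon)^3$. It remains to replace $\varepsilon$ by $\varepsilon/4$. ∎

## 6 Technical lemmas

**Lemma 1.** *Models (G), (R) and (D) satisfy (A1)–(A3).*

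*Proof.* In model (G), we clone the sample by adding Gaussian noise, as in [14]. Take standard Gaussian vectors $G_1,\dots,G_n$ in $\mathbb R^n$, independent of each other and of $Y$. Let $\bar G$ be their mean, and put
$$Z_i=Y+\sigma\sqrt n\,(G_i-\bar G).$$
A covariance computation shows that the $Z_i$ are i.i.d. $N(f,n\sigma^2I)$. Their mean is $Y$, so any estimator based on $Y$ is a function of $Z$.

The integral in (A1) equals $\exp(\|g-f\|^2/\sigma^2)$. With $\gamma(g,z)=\|z-g\|^2$, the variable $\xi$ is $N(0,4\sigma^2\|g-g'\|^2)$, which gives (A2) with $b=8\sigma^2$. Assumption (A3) follows from the Gaussian concentration bound $\mathbb P\{\|Y-f\|>\sigma(1+\sqrt{2u/n})\}\le e^{-u}$.

In model (R), take $Z_i=(X_i,Y_i)$ and $\gamma(g,(x,y))=(y-g(x))^2$. In model (D), take $\gamma(g,z)=\|g\|^2-2g(z)$. In both cases $\xi$ is centered. With $h=g-g'$, it satisfies, respectively,
$$|\xi|\le4L\|h\|+|h(X_1)|(4L+2|W_1|),\qquad|\xi|\le2\sqrt L\,\|h\|+2|h(Z_1)|.$$
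Since $h$ is uniformly bounded, $\mathbb E\xi^2e^{|\xi|/b}\le C\|h\|^2$ for all large $b$, with $C$ independent of $b$. The inequality $e^y\le1+y+y^2e^{|y|}/2$ then gives (A2) once $b\ge2C$. If also $b\ge4L^2$, any constant pilot satisfies (A3).

In model (R), the error density $p$ satisfies $\int p^2(w-a)/p(w)\,dw\le1+C'a^2$ for $|a|\le2L$. So the integral in (A1) is at most $1+C'\|g-f\|^2$. In model (D), it is at most $1+L\|g-f\|^2$. Thus (A1) holds for $\kappa$ large enough. ∎

**Lemma 2.** *Assume (A1). Let $\mathcal A$ be a $\sigma$-field with respect to which $Z$ and a center $c$ are measurable. Let $g^c$ and $g^f$ be fresh refits of $\hat f_j$ at level $k$, around $c$ and around $f$. Then $g^f$ is independent of $V_k$, and $(U_k,g^f)$ has the law of $(U_k,\hat f_j(Z))$. Moreover, for every measurable set $F$,*
$$\mathbb P\{(Z,g^c)\in F\mid\mathcal A\}\le\exp\Big(\frac{\kappa m_k\|c-f\|^2}{2b}\Big)\,\mathbb P\{(Z,g^f)\in F\mid Z\}^{1/2}.$$

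*Proof.* A refit around $f$ replaces $V_k$ by an independent copy, which gives the first two assertions. Given $\mathcal A$, change the law of the simulated observations from $P_c^{\otimes m_k}$ to $P_f^{\otimes m_k}$ and apply the Cauchy–Schwarz inequality. By (A1), the likelihood ratio has second moment at most $\exp(\kappa m_k\|c-f\|^2/b)$. ∎

The last lemma is a forgetting property for killed Markov chains, in the spirit of [8]. It requires no lower bound on the probability of survival, which is what allows us to handle arbitrary estimators.

**Lemma 3.** *Let $Q$ be a Markov kernel and $B$ a measurable set such that $Q(s,\cdot)\wedge Q(s',\cdot)$ has mass at least $\omega$ for all $s,s'\in B$. Let $(V,S_0)$ have any joint law. Given $(V,S_0)$, let $S_1,\dots,S_T$ evolve according to $Q$. If $0\le\phi\le1$ and $\mathbb E\phi(s,V)\le\delta$ for every $s\in B$, then*
$$\mathbb E\big[I_{\{S_0,\dots,S_T\in B\}}\,\phi(S_T,V)\big]\le\delta+(1-\omega^2)^{T/2}.$$

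*Proof.* For the chain started at $s$ and a function $0\le\psi\le1$, put
$$\nu_s^t(\psi)=\mathbb E_s\big[I_{\{S_0,\dots,S_t\in B\}}\psi(S_t)\big],\qquad H_t(s,s')=\nu_s^t(\psi)\nu_{s'}^t(1)-\nu_{s'}^t(\psi)\nu_s^t(1).$$
The function $H_t$ is antisymmetric and vanishes outside $B\times B$, and $|H_0|\le1$. For $s,s'\in B$, the Markov property gives
$$H_{t+1}(s,s')=\iint H_t(y,y')\,Q(s,dy)\,Q(s',dy').$$

Let $\tau=Q(s,\cdot)\wedge Q(s',\cdot)$. The product measure in this integral dominates $\tau\otimes\tau$. The latter has mass at least $\omega^2$, and by antisymmetry it integrates $H_t$ to zero. Hence $\sup|H_{t+1}|\le(1-\omega^2)\sup|H_t|$, and so $|H_T|\le\eta:=(1-\omega^2)^T$.

Let $S_0'$ have the law of $S_0$ and be independent of $(V,S_0)$. Taking $\psi=\phi(\cdot,V)$, we obtain
$$\nu_{S_0}^T(\phi(\cdot,V))\,\nu_{S_0'}^T(1)\le\nu_{S_0'}^T(\phi(\cdot,V))+\eta.$$
Let $\pi$ be the expectation in the statement, and put $p=\mathbb E\nu_{S_0}^T(1)$, so that $\pi\le p$. Taking expectations and using independence gives $\pi p\le\delta p+\eta$. If $\pi>\delta$, it follows that $(\pi-\delta)^2\le(\pi-\delta)p\le\eta$. ∎
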